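# ON THE BEST CHOICE OF SUBREGIONS FOR THE ESTIMATION OF FUNCTIONS FROM AGGREGATED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Laplacian histospline of Dyn and Wahba estimates a function from its integrals over $N$ subregions. We ask how the subregions should be drawn. The region is a smooth bounded domain in $\mathbb R^d$, $d\ge2$, the subregions are arbitrary measurable sets, and accuracy is the worst $L^2$ error over functions whose roughness of order $m$ is at most one.

Once $N$ is at least the dimension of the polynomials of degree less than $m$, some subdivision attains the Kolmogorov $N$-width exactly. Its cells must, however, be spread out. For fixed small $\varepsilon$ and all large $N$, the least mean diameter that allows an error within a factor $1+\varepsilon$ of the width is of exact order $N^{-1/d}\log\log(1/\varepsilon)$. The lower bound holds for arbitrary weight functions, with no assumption on shape or stability. Hence, in contrast with the univariate case, spaces having bases of mean support diameter $O(N^{-1/d})$ are never asymptotically optimal.

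AMS (MOS) Subject Classifications: 41A46, 41A63, 41A15.

Key Words: Laplacian histosplines, Aggregated data, Optimal subdivisions, $N$-widths, Local bases.

## SIGNIFICANCE AND EXPLANATION

An agency that publishes $N$ regional totals might instead have published any other $N$ linear measurements. We show that, for worst-case recovery of a smooth density from exact data, regional totals lose nothing if the districts may be gerrymandered at will. Districts of ordinary extent always lose a fixed percentage. With the best design, that percentage falls doubly exponentially as the mean extent of the districts is allowed to grow.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, let $m\ge1$, and put
$$J(u)=\int_\Omega\sum_{i_1,\dots,i_m}(\partial_{i_1}\cdots\partial_{i_m}u)^2 .$$
Given weights $\Phi=(\phi_1,\dots,\phi_N)$ in $L^2(\Omega)$, Dyn and Wahba [7] estimate $u\in H^m(\Omega)$ by the function $\hat u$ that minimizes $J$ subject to $\int\hat u\phi_i=\int u\phi_i$. A *subdivision* is a partition of $\Omega$ into measurable cells of positive measure. When the weights are the characteristic functions of the cells, $\hat u$ is the Laplacian histospline. In [7] the cells are handed to the analyst. Here we choose them.

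Write $\|\cdot\|$ for the $L^2$ norm. Since $u-\hat u\perp\Phi$ and $J(u-\hat u)\le J(u)$, the worst error over $J(u)\le1$ is (compare [10])
$$E(\Phi)=\mu(\Phi)^{-1/2},\qquad \mu(\Phi)=\min\{J(u):\|u\|=1,\ u\perp\Phi\}.$$
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $J$ on $H^m(\Omega)$, with orthonormal eigenfunctions $e_n$. The first $M=\binom{m+d-1}{d}$ eigenvalues vanish. For $N\ge M$ we have $E(\Phi)\ge E_N:=\lambda_{N+1}^{-1/2}$, and $E_N$ is the Kolmogorov $N$-width of $\{J\le1\}$ [15]. We measure the extent of the weights by
$$R(\Phi)=\Big(\frac N{|\Omega|}\Big)^{1/d}\,\frac1N\sum_{i=1}^N\operatorname{diam}\operatorname{supp}\phi_i .$$

**Problem I:** Find a subdivision with $E=E_N$.

**Problem II:** Find the infimum $R_N(\varepsilon)$ of $R$ over the subdivisions into $N$ cells with $E\le(1+\varepsilon)E_N$.

For example, let $m=1$ and cut the unit cube into $N=n^d$ equal cubes. Poincaré's inequality and the function $\cos n\pi x_1$ give $E=1/(n\pi)$. For $d=1$ this is the width, so both problems are solved with $R=1$. For $d=2$, $E/E_N\to2/\sqrt\pi$.

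In Section 2 we solve Problem I. The main result concerns Problem II: for $d\ge2$, $\varepsilon<\varepsilon_0$ and $N\ge N_0(\varepsilon)$,
$$c\log\log(1/\varepsilon)\le R_N(\varepsilon)\le C\log\log(1/\varepsilon).\tag{1.1}$$
The upper bound is proved in Section 3. The lower bound, for arbitrary weights, is proved in Sections 4 and 5. The cells that we construct need not be connected, and in Section 3 their volumes are unequal.

The closest earlier work on exact constants is univariate. Melkman and Micchelli [13] found spline spaces that attain the $L^2$ width. Evans, Bazilevs, Babuška and Hughes [8] conjectured that uniform splines of maximal smoothness and sufficient degree are asymptotically optimal, and Yang and Zhang [17] recently proved it. By (1.1), no choice of local basis gives such a result in several variables. For general recovery problems, bounds such as [5] determine the error only up to constant factors.

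The obstruction is the curvature of the sphere at the critical density of Landau [12]. It is related to the theorem of Ortega-Cerdà [14] that a ball has no Riesz basis of exponentials; see also Wan [16]. Those theorems are qualitative and concern stable systems, and we do not use them.

Several of our devices are borrowed. Section 3 combines multilevel substructuring [1] with the pairing of opposite frequencies used in Wilson bases [4]. Section 4 uses a finite-dimensional form of the Birman–Krein relation between scattering phase and eigenvalue counts [2]. The averaging in Lemma 5.2 is Wegner's [18], and Lemma 5.3 was suggested by the index of almost commuting unitaries [9].

Throughout, $c$ and $C$ are positive constants depending only on $\Omega$ and $m$, and $\rho_d=(2\pi)^{-d}\operatorname{vol}\{|\xi|<1\}$. We use Weyl's law [3] in two forms. First, $\lambda_N\sim(N/\rho_d|\Omega|)^{2m/d}$. Second, on a large dilate $G$ of a fixed bounded Lipschitz open set, $J$ has $(\rho_d+o(1))|G|$ Dirichlet eigenvalues below $1$.

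## 2. Subdivisions Which Attain the Width.

**Lemma 2.1:** Let $g_1,\dots,g_N\ge0$ be nonzero measurable functions with sum $1$. For every $n\ge M$ there is a subdivision $\mathcal P_n=(\Omega_i)$ with $\Omega_i\subset\{g_i>0\}$ and
$$\int_{\Omega_i}e_j=\int g_ie_j,\qquad j\le n .\tag{2.1}$$
Moreover $\liminf\mu(\mathcal P_n)\ge\mu(g_1,\dots,g_N)$.

*Proof:* By the theorem of Dvoretzky, Wald and Wolfowitz [6], a measurable partition of unity can be replaced by a partition into sets without changing its integrals against finitely many integrable functions. Apply this on each atom of the algebra generated by the sets $\{g_i>0\}$. Then $\chi_{\Omega_i}\to g_i$ weakly in $L^2$. The normalized minimizers for $\mu(\mathcal P_n)$ are bounded in $H^m$, hence precompact in $L^2$, and their limits are orthogonal to the $g_i$. ∎

**Theorem 2.1:** For every $N\ge M$ there is a subdivision into $N$ cells of equal volume with $E=E_N$.

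*Proof:* The span of $e_1,\dots,e_N$ contains $1$ and consists of bounded functions. It therefore has a basis of small perturbations $g_i$ of $1/N$, with $\sum g_i=1$ and $\int g_i=|\Omega|/N$. Take $\mathcal P_n$ from Lemma 2.1, with $n>N$.

Let $u$ have zero integral over every cell. Write $u=u_0+u_1+u_2$ according to the ranges $j\le N$, $N<j\le n$ and $j>n$ of its eigenfunction expansion. By (2.1),
$$\int u_0g_i=\int_{\Omega_i}(u_0+u_1)=-\int_{\Omega_i}u_2 .$$
Hence $\|u_0\|^2\le B\|u_2\|^2$ with $B$ independent of $n$, and
$$J(u)-\lambda_{N+1}\|u\|^2\ge\big(\lambda_{n+1}-(1+B)\lambda_{N+1}\big)\|u_2\|^2 .$$
This is nonnegative for large $n$. ∎

## 3. Nearly Optimal Subdivisions with Small Cells.

We first provide for the reduction of order $m$ to order $1$. Put $\beta(\xi)=1+|\xi|^2+\dots+|\xi|^{2m-2}$, so that $|\xi|^{2m}-1=(|\xi|^2-1)\beta$.

**Lemma 3.1:** There is a radial $\theta\in C_c^\infty$, with $\theta\ge0$ and $\theta(0)>0$, such that $\beta\hat\theta^2>1$ for $|\xi|<1$ and $\beta\hat\theta^2<1$ for $|\xi|>1$.

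*Proof:* Take a sufficiently concentrated radial bump $\theta_0$. As a function of the radius, $\hat\theta_0$ is positive with $\hat\theta_0'(r)\le-cr$ on $[0,2]$, and $|\hat\theta_0|\le\hat\theta_0(2)$ beyond. For large $n$, $\beta\hat\theta_0^{2n}$ decreases strictly on $[0,2]$, and for $r\ge2$ it is smaller than its value at $1$. Let $\theta$ be a suitable multiple of the $n$-th convolution power of $\theta_0$. ∎

Let $q_\lambda(u)=\int|\nabla u|^2-\lambda u^2$. We shall build an almost maximal subspace on which $q_\lambda\le0$, with a basis of small mean diameter. In the next two lemmas $\ell$ is large and
$$K=\lfloor\ell^{1/20}\rfloor,\qquad L=K\ell,\qquad t=1/L,\qquad Q=(0,L)^d .$$
The *cost* of a family of functions is $\sum_f(\ell+\operatorname{diam}\operatorname{supp}f)$. We write $x=(x_1,x')$.

**Lemma 3.2:** Let $d\ge2$ and $0<\lambda\le2$. There is a family $\mathcal G\subset H_0^1(Q)$ of cost at most $CL^d$ with
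$$\#\mathcal G\ge\tfrac12K\rho_{d-1}\lambda^{(d-1)/2}L^{d-1}-CL^{d-1}$$
and with the following property. If $u$ is a nontrivial combination of $\mathcal G$, and $y\in H^1_0(Q)$ vanishes for $x_1\in\ell\mathbb Z$, then $q_{\lambda+t}(u+y)<q_{\lambda-t}(y)$.

*Proof:* For $\xi\in\mathbb R^{d-1}$ let $k(\xi)=\sqrt{\lambda-|\xi|^2}$, and put $a=\ell^{-2/3}$. Consider the cubes of the grid $a\mathbb Z^{d-1}$ on which $|\xi|\ge1/K$ and $\lambda-|\xi|^2\ge K^{-2}$. They fill the ball $|\xi|^2<\lambda$ up to measure $O(1/K)$. On them $|\nabla k|\ge1/(2K)$ and $|\nabla^nk|\le C_nK^{2n-1}$.

From each pair of opposite cubes select one. In it choose $\xi_0$, within $CK/\ell$ of the center, with $\ell k(\xi_0)\in\pi\mathbb Z$. Let $\hat b$ be an even smooth bump which equals $1$ on the centered cube of side $a'=a(1-8/K)$, is supported in that of side $a(1-4/K)$, and satisfies $|\nabla^n\hat b|\le C_n(K/a)^n$. Consider the functions $u$ whose Fourier transform in $x'$ is
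$$\sum_{j=1}^{K-1}\hat v_j(\xi)\sin\big(k(\xi)(\ell-|x_1-j\ell|)_+\big),\tag{3.1}$$
where each $v_j$ is a finite combination of the functions
$$\cos(\xi_0\cdot x')\,b(x'-z),\qquad z\in(2\pi/a')\mathbb Z^{d-1}.$$
They satisfy $\Delta u+\lambda u=0$ between the hyperplanes $x_1\in\ell\mathbb Z$. Integration in $x_1$ gives
$$q_\lambda(u)=(2\pi)^{-d}\iint\sigma(\xi,\omega)\Big|\sum_j\hat v_j(\xi)e^{-ij\omega}\Big|^2d\omega\,d\xi,\qquad \sigma=2k\sin k\ell\,(\cos k\ell-\cos\omega),\tag{3.2}$$
with $|\omega|\le\pi$.

For $\eta\in\operatorname{supp}\hat b$ we have $\hat v_j(\xi_0+\eta)=\hat v_j(-\xi_0+\eta)$ and
$$\ell k(\pm\xi_0+\eta)=\ell k(\xi_0)\pm\ell\,\eta\cdot\nabla k(\xi_0)+O(\ell a^2K^3).$$
The function $\sin\varphi(\cos\varphi-\cos\omega)$ is odd in $\varphi$ about every multiple of $\pi$. So the two values of $\sigma$ cancel up to $O(K^3\ell^{-1/3})$, and $|q_\lambda(u)|\le CK^3\ell^{-1/3}\sum\|v_j\|^2$.

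On each interval of length $\ell$, the two sines in (3.1) have equal norms, at least $c\sqrt\ell$. The triangle inequality and $v_0=0$ give
$$\|u\|^2\ge c\ell\sum_j\int(|\hat v_{j+1}|-|\hat v_j|)^2\ge c\ell K^{-2}\sum_j\|v_j\|^2 .$$
Therefore $|q_\lambda(u)|\le CK^6\ell^{-1/3}\,t\|u\|^2$, and $K^6\ell^{-1/3}\to0$.

Next we localize. The generator with indices $(j,\xi_0,z)$ is a sum of oscillatory integrals with phases $\xi\cdot(x'-z)\pm sk(\xi)$, where $0\le s\le\ell$. For $|x'-z|\ge C\ell/k(\xi_0)$, each integration by parts gains a factor $O(K/(a|x'-z|))=O(\ell^{-1/4})$. Cut the generator off smoothly in $x'$ at twice this distance. This changes it, in the $H^2$ norm of each slab, by $O(\ell^{-n})$ for every $n$.

Let $\mathcal G$ consist of the truncated generators that are supported in $\overline Q$. For each $j$ and $\xi_0$ their number is at most $C(aL)^{d-1}$ and at least
$$(a'L/2\pi)^{d-1}\big(1-C/(Kk(\xi_0))\big).$$
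Since $\sum_{\xi_0}a^{d-1}/k(\xi_0)\le C\int d\xi/k\le C$, the stated count and cost follow.

The translates of $b$ satisfy a lower Riesz bound, because $\hat b=1$ on a period cube. So the coefficients of (3.1) are at most a fixed power of $\ell$ times $\|u\|$, and the truncation errors are negligible. Thus a nontrivial combination $u$ of $\mathcal G$ is nonzero and satisfies
$$|q_\lambda(u)|\le\tfrac t{10}\|u\|^2,\qquad|q_\lambda(u,y)|\le\tfrac t{10}\|u\|\|y\| .$$
Finally,
$$q_{\lambda+t}(u+y)-q_{\lambda-t}(y)=q_\lambda(u)+2q_\lambda(u,y)-t\big(\|u+y\|^2+\|y\|^2\big).$$
This is negative, since $\|u+y\|^2+\|y\|^2\ge\frac13(\|u\|^2+\|y\|^2)$. ∎

Let $n_d(\lambda)$ be the number of Dirichlet eigenvalues of $-\Delta$ on $(0,\ell)^d$ that do not exceed $\lambda$.

**Lemma 3.3:** Let $d\ge1$ and $0<\lambda\le1$. There is a family $\mathcal F\subset H^1_0(Q)$ of cost at most $CL^d$ with
$$\#\mathcal F+K^dn_d(\lambda)\ge\rho_d\lambda^{d/2}L^d-CL^{d-1}$$
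and with the following property. If $u$ is a nontrivial combination of $\mathcal F$, and $w\in H_0^1(Q)$ vanishes on all the hyperplanes $x_i\in\ell\mathbb Z$, then $q_{\lambda+2dt}(u+w)<q_\lambda(w)$.

*Proof:* Let $d=1$. Take $k^2\in(\lambda,\lambda+2t)$ with $\sin k\ell\ne0$ and $\lfloor k\ell/\pi\rfloor=n_1(\lambda)$. Choose $z(x)=\sin(kx+\varphi)$ so that all $z_j=z(j\ell)$ are nonzero. Suppose that $u''+k^2u=0$ between the nodes and that $u(j\ell)=z_jr_j$, with $r_0=r_K=0$. Then $q_{k^2}(u,w)=0$ and
$$q_{k^2}(u)=\sum_j\gamma_j(r_{j+1}-r_j)^2,\qquad\gamma_j=\frac{kz_jz_{j+1}}{\sin k\ell}.$$
The interval $(j\ell,(j+1)\ell)$ contains $n_1(\lambda)$ zeros of $z$ if $\gamma_j>0$, and one more if $\gamma_j<0$. So at least $kL/\pi-1-Kn_1(\lambda)$ of the $\gamma_j$ are negative. For any two consecutive negative ones, let $r$ be $1$ at the nodes between them and $0$ elsewhere. The resulting functions have cost at most $3L$, and $q_{k^2}$ is negative definite on their span.

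Let $d\ge2$. In each of the $K$ slabs take the products $\sin(n\pi x_1/\ell)f(x')$, where $f$ runs through the $(d-1)$-dimensional family with parameter $\lambda-(n\pi/\ell)^2>0$. Add the family of Lemma 3.2 with parameter $\lambda+(2d-1)t$. The inequality for $q$ follows by applying Lemma 3.2 and then the induction hypothesis to each sine coefficient. The total cost is at most $CL^d$.

For the count, note that $n_d(\lambda)=\sum_{n\ge1}n_{d-1}(\lambda-(n\pi/\ell)^2)$. The Fourier transform of $(\lambda-x^2)_+^{(d-1)/2}$ is $O(|y|^{-3/2})$, uniformly in $\lambda\le1$. Poisson summation therefore gives
$$\sum_{n\ge1}\rho_{d-1}\big(\lambda-(n\pi/\ell)^2\big)_+^{(d-1)/2}=\ell\rho_d\lambda^{d/2}-\tfrac12\rho_{d-1}\lambda^{(d-1)/2}+O(\ell^{-1/2}).$$
Multiply by $KL^{d-1}$. The negative term is made up by $\#\mathcal G$, and all the errors are $O(L^{d-1})$. ∎

Now fix a large $\ell_0$, and put
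$$\ell_{j+1}=\lfloor\ell_j^{1/20}\rfloor\ell_j,\qquad\lambda^{(0)}=\tfrac12,\qquad\lambda^{(j+1)}=\lambda^{(j)}+2d/\ell_{j+1}\le1 .$$

**Lemma 3.4:** For $j\ge1$ there is a linearly independent family $\mathcal B_j\subset H_0^1((0,\ell_j)^d)$, with $q_{\lambda^{(j)}}\le0$ on its span, such that
$$\#\mathcal B_j\ge\rho_d(\lambda^{(j)})^{d/2}\ell_j^d-C\ell_j^{d-1},\qquad\sum_{f\in\mathcal B_j}\operatorname{diam}\operatorname{supp}f\le Cj\,\ell_j^d .$$
It contains the positive first Dirichlet eigenfunction of each grid cube of side $\ell_0$.

*Proof:* A subspace on which $q_\lambda\le0$ can be enlarged to a maximal one, whose dimension is the number of eigenvalues not exceeding $\lambda$. For a cube of side $L$, counting lattice points shows that this number is at most $\rho_d\lambda^{d/2}L^d$. We make every $\mathcal B_j$ maximal.

Let $\mathcal B_0$ consist of eigenfunctions. To form $\mathcal B_{j+1}$, put a copy of $\mathcal B_j$ in each subcube of side $\ell_j$ and add the family of Lemma 3.3. The strict inequality there shows that the union is independent, and that $q_{\lambda^{(j+1)}}\le0$ on its span. The union falls short of maximality by at most $C\ell_{j+1}^{d-1}$ functions. Add these, with no restriction on their supports. The sum of the diameters per unit volume has increased by at most $C$. ∎

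**Theorem 3.1:** Let $d\ge2$. For $\varepsilon<\varepsilon_0$ and $N\ge N_0(\varepsilon)$ we have $R_N(\varepsilon)\le C\log\log(1/\varepsilon)$.

*Proof:* Rescale $\mathcal B_j$ so that $\lambda^{(j)}=1$, and call the resulting cube $Q$ and its side $\ell$. Place $Q$ in a torus of side $\ell+C$ that contains $Q+\operatorname{supp}\theta$ without overlap. On the torus let $q(u)=J(u)-\|u\|^2$.

For $v\ne0$ in the span of $\mathcal B_j$, let $Sv$ have Fourier coefficients $\hat\theta\hat v/\beta$. By Lemma 3.1, $\hat\theta^2/\beta>m^{-2}$ for $|\xi|<1$, and $\hat\theta^2/\beta<m^{-2}$ for $|\xi|>1$. Since $v$ is not a trigonometric polynomial,
$$q(Sv)<m^{-2}q_1(v)\le0 .$$
Also $q(u,Sv)=-\int u\,(\Delta+1)\theta*v$.

Enlarge the range of $S$, by smooth functions, to a maximal negative definite subspace for $q$. Its dimension is at most $\rho_d\ell^d+C\ell^{d-1}$, and $q\ge0$ on its $q$-orthogonal complement. We thus obtain smooth periodic functions $f_i$ such that $q(u)\ge0$ whenever $u$ is orthogonal to all of them. They are the functions $(\Delta+1)\theta*v$ with $v\in\mathcal B_j$, and at most $C\ell^{d-1}$ others.

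We make these weights nonnegative. If $v_B$ is the first eigenfunction of a smallest grid cube $B$, extended by zero, then $(\Delta+1)v_B$ is a measure that dominates $cv_B$. So $p_B=(\Delta+1)\theta*v_B$ is nonnegative, and positive on $\overline B$. To each of the other $f_i$ add a large multiple of the sum of those $p_B$ for which $\overline B$ meets its support. The span is unchanged, each diameter grows by at most $C$, and now $f_i\ge0$ on $Q$.

Choose $0\le w\in C_c^\infty(Q)$, with derivatives of orders $1,\dots,m$ bounded by $C\ell^{-1/2}$, whose translates $w_n$ by $(\ell-\sqrt\ell)\mathbb Z^d$ satisfy $\sum w_n^2=1$. Dilate $\Omega$ so that $N=(\rho_d+C_1\ell^{-1/2})|\Omega|$. This does not affect $E/E_N$ or $R$. We use two kinds of weights:

* the translates of the $wf_i$, for those translates of $Q$ that lie in $\Omega$;
* the characteristic functions of the nonempty intersections of $\Omega$ with those grid cubes of side $\ell^{-1/4}$ that come within $\ell\sqrt d$ of $\partial\Omega$.

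There are $o(N)$ weights of the second kind. For a suitable $C_1$ and large $N$ there are fewer than $N$ in all. The sum of their diameters is at most $CjN$.

Let $u$ be orthogonal to all the weights. For the interior translates, $\|w_nu\|^2\le J(w_nu)$. By Leibniz' rule these terms sum to at most $J(u)+C\ell^{-1/2}\|u\|_{H^m}^2$. Poincaré's inequality, applied to an extension of $u$, bounds the integral of $u^2$ over the boundary cubes by $C\ell^{-1/2}\|u\|^2_{H^1}$. Moreover $\|u\|_{H^m}^2\le C(J(u)+\|u\|^2)$. The extension and interpolation constants remain bounded as $\Omega$ is dilated. Hence $\mu\ge1-C\ell^{-1/2}$, while Weyl's law gives $\lambda_{N+1}\le1+C\ell^{-1/2}$.

Multiply the weights by a small constant, and adjoin one minus their sum. The new weight has diameter $o(N)$. Lemma 2.1 now gives a subdivision, and we split a boundary cell until there are exactly $N$ cells. The result has $E\le(1+C\ell^{-1/2})E_N$ and $R\le Cj$. Since $\log\ell_j$ grows geometrically, $j\le C\log\log(1/\varepsilon)$ suffices. ∎

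## 4. A Lattice Model and Its Reflection Matrices.

In this section and the next, $d\ge2$, $\varepsilon$ is small and fixed, and $E(\Phi)\le(1+\varepsilon)E_N$. Put $R=\max(1,R(\Phi))$. We may assume that $R\le\log(1/\varepsilon)$. The symbol $o(1)$ refers to $N\to\infty$ and is uniform in $\Phi$.

Dilate $\Omega$ so that $\mu(\Phi)=1$. Then $N=(\rho_d+O(\varepsilon))|\Omega|$, and the diameters $\delta_i$ of the supports satisfy $\sum\delta_i\le CR|\Omega|$.

Take concentric cubes $Q_0\subset Q_1\Subset\Omega$ with $|Q_1|=(1+\varepsilon)|Q_0|$, where $Q_1$ is the dilate of a fixed cube. At least $(\rho_d-o(1))|\Omega\setminus Q_1|$ supports meet $\Omega\setminus\overline{Q_1}$. Otherwise Weyl's law would give a function $u\perp\Phi$ with $J(u)<\|u\|^2$. By the bound on $\sum\delta_i$, only $o(N)$ of these supports also meet $Q_0$. Therefore
$$\text{at most }(\rho_d+C\varepsilon)|Q_0|\text{ supports meet }Q_0.\tag{4.1}$$

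Let $p=\log^3(1/\varepsilon)$, and put $\kappa(\xi)^2=1-|\xi|^2$ for $\xi\in\mathbb R^{d-1}$. Fix a $2\pi$-periodic function $\alpha$ of Gevrey class $2$, equal to $2\cos\kappa$ for $|\xi|\le2$ and greater than $2$ in the rest of the period cube. We shall use repeatedly that Fourier transforms of compactly supported or periodic functions of this class are $O(e^{-c\sqrt{|x|}})$. For $|x|\ge p$ this is smaller than any fixed power of $\varepsilon$.

**Lemma 4.1:** There is a smooth $\psi$, supported in $|x_1|\le C$, $|x'|\le2p$, with the following property. For every finitely supported $v$ on $\mathbb Z^d$, the function $u=\sum v_j\psi(\cdot-j)$ satisfies
$$J(u)-\|u\|^2\le(2\pi)^{-d}\iint_{[-\pi,\pi]^d}\big(\alpha(\xi)+\tfrac\varepsilon4-2\cos\omega\big)|\hat v(\omega,\xi)|^2\,d\omega\,d\xi,$$
the left side being taken over $\mathbb R^d$.

*Proof:* Let $0\le\chi\le1$ be a Gevrey cutoff, equal to $1$ for $|\xi|\le1$ and supported in $|\xi|<2$. Let $\Psi$ have the Fourier transform in $x'$
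$$\chi(\xi)\,\frac{\sin(\kappa(1-|x_1|)_+)}{\kappa}\Big(\frac{\sin\kappa}\kappa\Big)^{-1/2}.$$
The factor after $\chi$ is real analytic in $\kappa^2$. By the computation (3.2), the form $q_1(\sum v_j\Psi(\cdot-j))$ has symbol $\chi^2(2\cos\kappa-2\cos\omega)\le\alpha-2\cos\omega$. Cutting $\Psi$ off smoothly at $|x'|=p$ changes this form by less than $\frac\varepsilon4\sum|v_j|^2$. Let $\psi$ be the convolution of the truncated function with $\theta$. Lemma 3.1 gives $(|\xi|^{2m}-1)\hat\theta^2\le|\xi|^2-1$ on $\mathbb R^d$, which completes the proof. ∎

Place the lattice cube $\{1,\dots,D\}^d$ in $Q_0$ with a margin $3p$, so that $D^d=(1-o(1))|Q_0|$. We call its sections $x_1=n$ *layers*. Each has $W=D^{d-1}$ points.

On the lattice cube let $f_i(j)=\int\phi_i\,\psi(\cdot-j)$, and discard the zero vectors. The support of $f_i$ has extent at most $\delta_i+C$ in $x_1$, and at most $\delta_i+4p$ in $x_2$. Let $l_i$ be its last layer. By Lemma 4.1, the form with symbol $\alpha+\varepsilon/2-2\cos\omega$ is positive definite on the vectors orthogonal to all the $f_i$. After multiplying the $f_i$ by a large constant, we therefore have
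$$(\alpha+\varepsilon/2-2\cos\omega)+\sum f_if_i^*>0\quad\text{on the lattice cube.}\tag{4.2}$$
No bound on the norms of the $f_i$ will be needed.

We now attach a phase and a unitary matrix to each slab. Let $H$ be an invertible Hermitian matrix, and let $\Gamma$ map $\mathbb C^W$ into its space. Then $A=H+i\Gamma\Gamma^*$ is invertible, with eigenvalues $z_j$ in the closed upper half plane. Put
$$\nu=\frac1\pi\sum_j\arg z_j\quad(0\le\arg z_j\le\pi),\qquad U=I-2i\Gamma^*A^{-1}\Gamma .$$
The matrix $U$ is unitary, because $A-A^*=2i\Gamma\Gamma^*$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

**Lemma 4.2:** (a) $\nu$ exceeds the number of negative eigenvalues of $H$ by at most $W$.

(b) If $H'=H+V$ is invertible and $V\ge0$, then the corresponding $\nu'$ and $U'$ satisfy
$$\|U-U'\|_1\le2\pi\min\{\nu-\nu',\ \operatorname{rank}V-(\nu-\nu')\}.$$

(c) If $H'$ is an invertible compression of $H$ to a subspace containing the range of $\Gamma$, then $\|U-U'\|_1\le2\pi(\nu-\nu')$.

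*Proof:* (a) The polynomial $\det(H+it\Gamma\Gamma^*)$ has degree at most $W$ and no zero in $[0,1]$. So its argument varies by at most $\pi W$ there.

(b) Let $\eta>0$, $G=\Gamma\Gamma^*+\eta I$ and $A_t=H+tV+iG$. Define $\nu_t$ and $U_t$ from $A_t$. Then
$$-\pi\dot\nu_t=-\operatorname{Im}\operatorname{tr}(VA_t^{-1})=\|V^{1/2}A_t^{-1}G^{1/2}\|_2^2=\|V^{1/2}(A_t^{*})^{-1}G^{1/2}\|_2^2 .$$
Since $\dot U_t=2i\Gamma^*A_t^{-1}VA_t^{-1}\Gamma$, we get $\|\dot U_t\|_1\le-2\pi\dot\nu_t$. Integration over $[0,1]$ gives the first bound.

The polynomial $\det A_t$ has degree at most $\operatorname{rank}V$, so $\nu_t$ decreases by at most $\operatorname{rank}V$ along the whole real line. Also $U_t$ is bounded and rational in $t$, so it has the same limit at $+\infty$ and $-\infty$. Integration over $\mathbb R\setminus[0,1]$ gives the second bound. Now let $\eta\to0$.

(c) In (b) take for $V$ a large multiple of the projection on the complementary subspace, and pass to the limit. ∎

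Regard each layer as the group $\mathbb Z_D^{d-1}$, on which functions of $\xi$ act as Fourier multipliers. Let $s\in[\varepsilon,2\varepsilon]$. Define $\zeta(\xi)$ and $k(\xi)$ by $\zeta+\zeta^{-1}=\alpha+s$, with

* $\zeta=e^{-ik}$ and $0<k<\pi$, where $\alpha+s<2$;
* $0<\zeta\le1$ and $k=0$, elsewhere.

Put $Z=e^{-ik}$. Since $k^2\ge\kappa^2-C\varepsilon$,
$$\bar k:=\frac1{\pi W}\sum_\xi k(\xi)\ge\rho_d-C\varepsilon .\tag{4.3}$$

For $b<a$, let $H(b,a)$ be the compression to the layers $b<n\le a$ of
$$(\alpha+s-2\cos\omega)+\sum_{l_i\le a}f_if_i^*,$$
with $-\operatorname{Re}\zeta$ added on the last layer. Let $\Gamma$ be the multiplier $\sqrt{\sin k}$ into the last layer. Thus the term added there in $A$ is $-\zeta$. This defines $\nu(b,a)$ and the *reflection matrix* $U(b,a)$.

The function $\alpha+s-\operatorname{Re}\zeta$ increases with $s$ at rate at least $\frac12$. Hence so does every eigenvalue of $H(b,a)$. In particular all the Hermitian matrices used below are invertible for almost every $s$.

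**Lemma 4.3:** (a) Append $T$ further layers, adding no new $f_i$, and move the terms $-\operatorname{Re}\zeta$ and $\Gamma$ to the new last layer. Then $U$ becomes $Z^TUZ^T$ and $\nu$ becomes $\nu+TW\bar k$.

(b) Let $n_a$ be the number of $f_i$ whose support meets layers on both sides of $a+\frac12$. If $a-b\le1/\varepsilon$, then $0\le\nu(b,a)\le n_a+3W$ for large $N$.

*Proof:* (a) Take $T=1$. The new diagonal block is $\alpha+s-\zeta=\zeta^{-1}$, and its Schur complement is the old matrix $A$. So the last diagonal block $g$ of the inverse becomes $\zeta+\zeta g\zeta$, which turns $U$ into $ZUZ$.

The quantity $\nu$ of a matrix is the sum of those of a diagonal block and of its Schur complement. Indeed, on the convex set of matrices with positive definite imaginary part, both sides are continuous, agree modulo $2$, and agree at $iI$. Our case follows by a limit.

(b) Approximate $\alpha$ by a trigonometric polynomial. This shows that the periodic and nonperiodic versions of $\alpha$ differ, on each layer, by a matrix of norm at most $\varepsilon/4$ plus one of rank $o(W)$. By (4.2), $H(b,a)$ becomes positive once we correct this difference in rank, remove $\operatorname{Re}\zeta$, and add the $n_a$ missing terms $f_if_i^*$. So it has at most $n_a+2W$ negative eigenvalues. Apply Lemma 4.2(a). ∎

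## 5. The Lower Bound for the Mean Diameter.

Let $\mathbb E$ denote the average over $s\in[\varepsilon,2\varepsilon]$ and over the integers $1/\varepsilon<a<D-1/\varepsilon$. For $L\le1/\varepsilon$ define
$$F(L)=W^{-1}\,\mathbb E\,\nu(a-L,a).$$
Since $\sum_an_a\le\sum(\delta_i+C)\le CRD^d$, Lemma 4.3(b) gives
$$0\le F(L)\le CR.\tag{5.1}$$
We shall show that $F$ gains a fixed amount between $L$ and $L+L^8$. Let
$$2p\le L\le\varepsilon^{-1/18},\qquad T=L^8,\qquad U_1=U(a-L,a),\qquad U_2=U(a+T-L,a+T).$$
Replacing $a$ by $a+T$ changes the average of a quantity bounded by $CW/\varepsilon$ by only $o(W)$.

**Lemma 5.1:** $\ \mathbb E\|U_2-Z^TU_1Z^T\|_1\le CW\big(F(L+T)-F(L)+C\varepsilon T+o(1)\big)$.

*Proof:* Compare both matrices with $U(a-L,a+T)$. Let $n$ be the number of $i$ with $a<l_i\le a+T$. By Lemma 4.3(a) and the second bound of Lemma 4.2(b),
$$\|U(a-L,a+T)-Z^TU_1Z^T\|_1\le2\pi\big[n-TW\bar k+\nu(a-L,a+T)-\nu(a-L,a)\big].$$
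By Lemma 4.2(c),
$$\|U(a-L,a+T)-U_2\|_1\le2\pi\big[\nu(a-L,a+T)-\nu(a+T-L,a+T)\big].$$
By (4.1) and (4.3), $\mathbb E(n-TW\bar k)\le C\varepsilon TW$. Add the two inequalities and average. ∎

Let $\tau$ be multiplication by $e^{i\eta x_2}$, where $\eta\in(2\pi/D)\mathbb Z$ and $T\eta^2=\gamma+o(1)$. The small constant $\gamma<1$ will be fixed in Lemma 5.3.

**Lemma 5.2:** Let $\delta>0$. If $\varepsilon$ is small enough in terms of $\delta$, and $N$ is large, then $\mathbb E\|U_j\tau-\tau U_j\|_2^2\le C\delta W$ for $j=1,2$.

*Proof:* It suffices to treat $U=U_1$. Cut the circle $x_2\in\mathbb Z_D$ into arcs of lengths between $L^3$ and $2L^3$, and include an average over the rotations of these cuts in $\mathbb E$. Let $\tau_0$ be unimodular and constant on each arc, with $\|\tau-\tau_0\|\le2/L$. A prime will denote conjugation by $\tau_0$. We examine the terms of $A$ and $\Gamma$ in turn.

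* The matrix $f_if_i^*$ is unchanged unless the support of $f_i$ straddles a cut. The mean number of such $i$ with $a-L<l_i\le a$ is at most $C(L/D)\sum(\delta_i+4p)L^{-3}\le CW/L$.
* The multiplier $\alpha$ is within $\varepsilon^{21}$ of a convolution of range $p$. Conjugation changes this convolution by a matrix of rank at most $CpW/L^3$ on each layer, hence of rank at most $CW/L$ in all.
* The multipliers $\zeta$ and $\sqrt{\sin k}$ occur on one layer only. Outside a shell of width $\delta$ about $|\xi|=1$ they agree with Gevrey functions, with bounds uniform in $s$ for small $\varepsilon$. So they can be treated like $\alpha$, at the price of a further rank $C\delta W$.

Consequently each of $A'-A$ and $\Gamma'-\Gamma$ is the sum of a matrix of norm at most $\varepsilon^{20}$ and one of rank at most $r_1$, where $\mathbb Er_1\le C(\delta+1/L)W$.

Let $r_2$ be the number of singular values of $A$ below $\varepsilon^6$. If $\|v\|=1$ and $\|Av\|\le\varepsilon^6$, then $\|\Gamma^*v\|^2=\operatorname{Im}\langle Av,v\rangle\le\varepsilon^6$, and so $\|Hv\|\le2\varepsilon^3$. Hence $H$ has at least $r_2$ eigenvalues in $[-2\varepsilon^3,2\varepsilon^3]$. Each of its $LW$ eigenvalues lies there for a set of $s$ of length at most $8\varepsilon^3$. Thus $\mathbb Er_2\le8\varepsilon^2LW$.

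Both $A^{-1}$ and $A'^{-1}$ are sums of a matrix of norm at most $\varepsilon^{-6}$ and one of rank $r_2$. By the resolvent identity, $U'-U$ is the sum of a matrix of norm at most $C\varepsilon^8$ and one of rank at most $C(r_1+r_2)$. Since $\|U'-U\|\le2$,
$$\|U'-U\|_2^2\le C(r_1+r_2+\varepsilon W).$$
Replacing $\tau_0$ by $\tau$ adds at most $CW/L^2$. Finally, $L\ge2p\to\infty$ as $\varepsilon\to0$. ∎

The next lemma is the only step of the lower bound that requires $d\ge2$.

**Lemma 5.3:** There are constants $\gamma,c_0>0$ such that, for small $\varepsilon$, large $N$, and any unitary matrices $U_1,U_2$,
$$\|U_2-Z^TU_1Z^T\|_2^2+\|U_1\tau-\tau U_1\|_2^2+\|U_2\tau-\tau U_2\|_2^2\ge c_0W .$$

*Proof:* Let $\Sigma$ be the sum of the three norms. The matrices $G_\pm=\tau^{\pm1}Z^T\tau^{\mp1}Z^{-T}$ are Fourier multipliers. Conjugating the first difference by $\tau^{\pm1}$, and comparing with the original, gives $\|G_\pm U_1G_\pm-U_1\|_2\le2\Sigma$. With $G=G_+G_-$ it follows that
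$$\|U_1GU_1^{-1}-G^{-1}\|_2\le4\Sigma .\tag{5.2}$$
If $e$ is the unit vector dual to $x_2$, the symbol of $G$ is
$$\exp\big(-iT[k(\xi+\eta e)+k(\xi-\eta e)-2k(\xi)]\big).$$

Fix $\delta_0$ so that the shell $1-\delta_0<|\xi|<1+\delta_0$ has less than a third of the volume of the ball $B=\{|\xi|\le1-\delta_0\}$. Near $B$, $k$ tends to $\kappa$ in $C^3$ as $\varepsilon\to0$, and $1\le-\partial_e^2\kappa\le C$. For a small fixed $\gamma$, the argument of $G$ therefore lies in $[\gamma/2,1]$ on $B$. Outside the ball and the shell, $G=1$.

So every frequency in $B$ gives an eigenvalue of $G$ with argument in $[\gamma/2,1]$. Only frequencies in the shell can give eigenvalues of $G^{-1}$ at angular distance less than $\gamma/2$ from this arc. Any matching of the two spectra thus moves at least $cW$ eigenvalues by at least $c\gamma$.

By the Hoffman–Wielandt theorem [11], the squared Hilbert–Schmidt distance of two normal matrices is at least the least sum of squared displacements over such matchings. Hence the left side of (5.2) is at least $c\gamma\sqrt W$. ∎

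**Theorem 5.1:** Let $d\ge2$, $\varepsilon<\varepsilon_0$ and $N\ge N_0(\varepsilon)$. Any $N$ weights in $L^2(\Omega)$ with $E(\Phi)\le(1+\varepsilon)E_N$ satisfy $R(\Phi)\ge c\log\log(1/\varepsilon)$.

*Proof:* For a difference of unitary matrices, $\|\cdot\|_2^2\le2\|\cdot\|_1$. Average Lemma 5.3, and apply Lemma 5.2 with a small fixed $\delta$. This gives $\mathbb E\|U_2-Z^TU_1Z^T\|_1\ge c_0W/4$. Since $\varepsilon T\le\sqrt\varepsilon$, Lemma 5.1 yields
$$F(L+L^8)-F(L)\ge c,\qquad 2p\le L\le\varepsilon^{-1/18}.$$
Start at $L=\lceil2\log^3(1/\varepsilon)\rceil$. Each step multiplies $\log L$ by at most $9$, so the inequality can be applied at least $c\log\log(1/\varepsilon)$ times in succession. Now (5.1) gives $\max(1,R(\Phi))\ge c\log\log(1/\varepsilon)$, which is the assertion for small $\varepsilon$. ∎

Theorems 3.1 and 5.1 together prove (1.1). We record two consequences of the lower bound.

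**Corollary 5.1:** Let $d\ge2$. If a sequence of subdivisions has $N\to\infty$ and $E/E_N\to1$, then $R\to\infty$. In particular this holds for the subdivisions of Theorem 2.1.

**Corollary 5.2:** Let $d\ge2$ and $R\ge1$. For $N$ large in terms of $R$, every $N$-dimensional space $X\subset L^2(\Omega)$ having a basis $\Phi$ with $R(\Phi)\le R$ satisfies
$$\sup_{J(u)\le1}\operatorname{dist}(u,X)\ge\big(1+\exp(-e^{CR})\big)E_N .$$

*Proof:* Restricting to $u\perp X$ shows that the left side is at least $E(\Phi)$. Apply Theorem 5.1 with $\varepsilon=\exp(-e^{CR})$. ∎

**Remark:** By Hölder's inequality, $R(\Phi)$ is bounded whenever $\sum(\operatorname{diam}\operatorname{supp}\phi_i)^d$ is. Corollary 5.2 therefore covers the usual finite element spaces of fixed degree on shape-regular meshes, however these are graded. For plane subdivisions into connected cells with rectifiable boundaries, Corollary 5.1 rules out asymptotic optimality whenever the total boundary length is $O(\sqrt N)$. We have not determined whether the upper bound in (1.1) can be attained with connected cells.
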